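# How often does the grey wolf optimizer stagnate? Limit law of the leaders and exact convergence rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of the grey wolf optimizer (GWO) developed by Wang and Shi assumes that the three leaders never move. This paper determines how often that assumption is true for the original algorithm. The objective may be multimodal; it is required to have a regular minimum, and the initial leaders must lie in a sublevel set that avoids the coordinate hyperplanes. Firstly, the leaders are shown to converge, after a deterministic rescaling, to the first three particles of Hammersley's process. Then, the limiting probability of stagnation over a time window is obtained as a universal series in the Catalan numbers. In dimension $D\ge2$, a run of $T$ iterations replaces the three leaders about $D\ln T$, $(e-1)D\ln T$ and $2.372\,D\ln T$ times. Next, the final distance to the optimum is proved to be of exact order $1/T$, and its limit law for large populations is found. The lower bound holds for every objective whose optimum is an interior point with two nonzero coordinates. Finally, a change in the schedule of the control parameter is shown to improve the rate to $\exp(-T/\ln^2T)$.

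## 1. Introduction

The grey wolf optimizer [1] is a widely used meta-heuristic in which a population of search agents is resampled around three leaders. Most of the work on it is experimental. A theoretical framework was provided by Wang and Shi, who studied its sampling distribution and stability [2] and its global convergence [3]. Both parts rest on the *stagnation assumption*, under which the leaders are constant.

The same assumption is familiar from particle swarm optimization, where later work has removed it from several stability results [4]. For the GWO, a more basic question seems not to have been asked: **over which stretches of an actual run is the stagnation assumption true, and with what probability?** To answer it, one has to know how quickly the leaders improve, so the question is tied to the convergence rate. Experiments show that the accuracy of the GWO deteriorates sharply when the optimum is moved away from the origin [5, 6]. We know of no earlier theorem that gives the rate in this situation.

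The closest mathematical results concern independent samples. For pure random search, the logarithmic number of records and the limit law of the best value are classical [7]. The rule by which the GWO replaces its leaders turns out to be the rule of the card game *patience sorting*, restricted to three piles. This game and the associated particle process of Hammersley [8] were analysed by Aldous and Diaconis [9, 10]. The limit process used below is theirs, and the constants $1$, $e-1$ and $2.372\ldots$ are the known growth constants of the first three piles for a randomly shuffled deck.

The samples of the GWO are not independent. Each depends on the previous position of its agent, and their centre is selected by the objective. Their spread also shrinks to zero, so the leaders could be left behind. The main work of this paper is to prove that the leaders keep up, and that the samples which matter then form a Poisson process on a suitable time scale.

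Section 2 recalls the algorithm. Section 3 formulates the problem and states four propositions. Section 4 develops the lemmas behind them. Section 5 gives numerical values and consequences, and section 6 concludes. The proofs are collected in the Appendix.

## 2. A summary of the GWO

The search region $\Omega\subseteq\mathbb R^D$ is a product of closed intervals, and $\Pi_j$ is the projection onto the $j$th interval. The choice $\Omega=\mathbb R^D$ gives the equations of [3], which have no projection. For $t=1,\dots,T-1$, the $N\ge3$ agents move according to

$$x_{ij}(t+1)=\Pi_j\Big(\bar p_j(t)+\frac{a_t}{3}\sum_{k=1}^3U_k\,\big|W_kp_{kj}(t)-x_{ij}(t)\big|\Big),\qquad \bar p=\frac{p_1+p_2+p_3}{3}.\tag{2.1}$$

The variables $U_k\sim U[-1,1]$ and $W_k\sim U[0,2]$ are drawn independently for all $i,j,k,t$. In the notation of [3], $A_{kj}=a_tU_k$ and $C_{kj}=W_k$. The standard choice of $a_t$ is the *linear schedule* $a_t=2(1-t/T)$.

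The initial leaders are the three best initial agents, ordered so that $f(p_1)\le f(p_2)\le f(p_3)$. After each move, the new positions, called *samples*, are offered in the order $i=1,\dots,N$ to the following rule, which is Eqs. (2.3)–(2.5) of [3]:

$$x\text{ replaces }p_k\text{ for the smallest }k\text{ with }f(x)<f(p_k),\text{ if there is such a }k.\tag{2.2}$$

The replaced leader is discarded. The three values $f(p_k)$ remain ordered, and none of them ever increases.

Two observations from [2, 3] will be reused. The random step in Eq. (2.1) is symmetric and unimodal, and the second moment of an agent is propagated with the factor $a_t^2/9<1$.

Table I. Nomenclature

| Symbol | Meaning |
|---|---|
| $x_g$ | Global minimizer of $f$ |
| $\mathcal F_t$ | History of the positions up to time $t$ |
| $v(x)$ | Volume of $\{y\in\Omega: f(y)\le f(x)\}$ |
| $v_k(t)$ | $v(p_k(t))$ |
| $S(u)$ | $\{x\in\Omega: v(x)\le u\}$ |
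| $J_k(t)$ | Number of replacements of $p_k$ up to time $t$ |
| $\mathrm{Cat}_m$ | Catalan number $\binom{2m}{m}/(m+1)$ |
| $c,C$ | Positive constants independent of $T$, which may change from line to line |

## 3. Mathematical modelling of the leader dynamics

### 3.1 Problem formulation

The objective $f$, the dimension, the population size and the initial positions are fixed while $T\to\infty$. Except in proposition 3, the following two conditions are assumed.

**(A1)** The function $f$ is continuous and has a unique minimizer $x_g$, which is interior to $\Omega$. For some $f_0>f(x_g)$, the set $K=\{x\in\Omega:f(x)\le f_0\}$ is compact and meets no coordinate hyperplane. The initial leaders belong to $K\setminus\{x_g\}$.

**(A2)** There are $u_0,L>0$ such that, for $0\le u\le u_0$, the set $S(u)$ has volume $u$ and lies within distance $Lu^{1/D}$ of $x_g$.

We take $u_0$ small enough that $S(u_0)$ lies in $K$ and in the interior of $\Omega$. By (A1) the leaders stay in $K$, so $|p_{kj}(t)|\ge b$ for some constant $b>0$. On $K$, the function $v$ is a strictly increasing function of $f$. Hence Eq. (2.2) can be read with $v$ in place of $f$.

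Condition (A2) concerns only a neighbourhood of $x_g$. It holds if $f$ is $C^2$ there with a positive definite Hessian, and also if $f-f(x_g)$ is locally a positive power of a norm of $x-x_g$. Any number of local minima is allowed.

If $\Omega$ is a compact box inside an open orthant, as is common for design variables, one can take $K=\Omega$. The results then apply to every start with no agent exactly at $x_g$. For a general region with random initialization, they apply conditionally on three agents starting in $K$.

### 3.2 The search clock and slow schedules

Freeze all three leaders at $x_g$ and fix $a\in(0,2]$. One agent then follows a Markov chain with a stationary law $\pi_a$ (lemma 2). Let $\rho(a)$ be the density of $\pi_a$ at $x_g$, and define the *search clock*

$$\Lambda_t=N\sum_{s=1}^{t-1}\rho(a_s).\tag{3.1}$$

It is deterministic and depends on $f$ only through $x_g$. Lemma 2 shows that $\gamma(a)=a^D\rho(a)$ extends to a continuous positive function on $[0,2]$, with

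$$\gamma(0)=\frac{\phi^D}{\prod_j|x_{gj}|},\qquad \phi=\frac3\pi\int_0^\infty\Big(\frac{\mathrm{Si}(u)}{u}\Big)^3du,\tag{3.2}$$

where $\mathrm{Si}$ is the sine integral.

Let $n=n_T\to\infty$, and let the schedule $2\ge a_1\ge\dots\ge a_n>0$ depend on $T$. Put $\delta_s=\ln(a_s/a_{s+1})$. The schedule is called *slow up to $n$* if

$$a_1\to2\qquad\text{and}\qquad\sum_{s<n}e^{-c/\delta_s}\to0\quad\text{for every }c>0.\tag{3.3}$$

Terms with $\delta_s=0$ are taken to be zero. The linear schedule has $\delta_s\le1/(T-s-1)$, so it is slow up to $n$ whenever $T-n\to\infty$.

### 3.3 Main propositions

Let $\mathcal P$ be a Poisson process of unit intensity on $(0,\infty)^2$. Let $H_k(\theta)$ be the least $y$ for which $(0,\theta]\times(0,y]$ contains $k$ points of $\mathcal P$ that increase in both coordinates. Then $H_1<H_2<H_3$ are the first three particles of Hammersley's process [9].

**Proposition 1 (law of the leaders)**

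Suppose that the schedule is slow up to $n$. If $t=t_T\le n$ and $\Lambda_t/\Lambda_n\to\theta\in(0,1]$, then

$$\Lambda_n\big(v_1(t),v_2(t),v_3(t)\big)\ \Rightarrow\ \big(H_1(\theta),H_2(\theta),H_3(\theta)\big).$$

The convergence holds jointly for finitely many such times. The numbers of replacements of $p_k$ between these times converge jointly to the corresponding numbers of jumps of $H_k$. In particular,

$$\mathbb P\{\Lambda_nv_1(n)>y\}\to e^{-y}.$$

We say that the run *stagnates on $[t,n]$* if no leader is replaced between times $t$ and $n$.

**Proposition 2 (validity of the stagnation assumption)**

Suppose that the schedule is slow up to $n$.

(1) If $t\le n$ and $\Lambda_t/\Lambda_n\to q\in[0,1]$, the probability of stagnation on $[t,n]$ tends to

$$\Psi(q)=1-(1-q)\sum_{m\ge0}\frac{\mathrm{Cat}_m}{m!}\,q^m.\tag{3.4}$$

(2) $J_k(n)/\ln\Lambda_n\to\kappa_k$ in probability, where

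$$\kappa_1=1,\qquad\kappa_2=e-1,\qquad\kappa_3=\sum_{m\ge0}\frac{\mathrm{Cat}_m}{m!}-e=2.372\ldots$$

For the standard algorithm, this answers the question of section 1 as follows.

**Corollary 1**

Consider the linear schedule with $D\ge2$.

(1) Let $t\le n$, with $t\to\infty$ and $T-n\to\infty$. The probability of stagnation on $[t,n]$ tends to 1 if and only if $n-t=o(\min\{t,T-t\})$. If $t=o(T)$ and $n=2t$, it tends to $\Psi(1/2)$.

(2) For every fixed $\sigma\in(0,1)$, in probability,

$$\frac{J_k(\lfloor\sigma T\rfloor)}{\ln T}\to\kappa_k,\qquad\frac{J_k(T)}{\ln T}\to D\kappa_k.$$

The linear schedule is not slow up to the very end of the run, so the final accuracy needs separate statements. The first requires no assumption on the objective.

**Proposition 3 (a barrier for all objectives)**

Consider the linear schedule with any measurable $f$ and any initial positions. Let $z$ be an interior point of $\Omega$ with two nonzero coordinates, say $z_1$ and $z_2$. For every $r>0$ and all sufficiently large $T$,

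$$\mathbb P\Big\{\min_{i\le N,\ 2\le t\le T}|x_i(t)-z|\le\frac rT\Big\}\le C_*N\Big(\frac{r^2}{|z_1z_2|}\Big)^{3/4},$$

where $C_*$ is an absolute constant.

Let $T-\ell_T$ be the iteration that generated the output $p_1(T)$. Thus $\ell_T=1$ means the last iteration, and $\ell_T=T$ means the initialization.

**Proposition 4 (exact final accuracy)**

Consider the linear schedule with $D\ge2$, under (A1) and (A2). Then $\Lambda_T\sim N\gamma(0)\zeta(D)(T/2)^D$, where $\zeta$ is the Riemann zeta function, and the following hold.

(1) The families $T|p_1(T)-x_g|$ and $\ell_T$ are tight as $T\to\infty$. Together with proposition 3, this shows that the final distance is of exact order $1/T$ in probability.

(2) Keep $f$, $\Omega$ and $f_0$ fixed, and allow the initial positions to depend on $N$. For $y\ge0$ and $\ell\ge1$,

$$\lim_{N\to\infty}\limsup_{T\to\infty}\Big|\mathbb P\{\Lambda_Tv_1(T)>y,\ \ell_T=\ell\}-\frac{e^{-y}}{\zeta(D)\,\ell^{D}}\Big|=0.$$

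## 4. Analysis of the GWO without stagnation assumption

### 4.1 The sampling distribution revisited

Since the leaders move, the estimates of the sampling density must be uniform in their positions.

**Lemma 1**

Let $x\in\mathbb R$ and $p\in\mathbb R^3$ with $\min_k|p_k|\ge b$. The variable $\frac13\sum_kU_k|W_kp_k-x|$ has a density $g(z;p,x)$ that is bounded and uniformly continuous in $(z,p,x)$. It is positive whenever

$$|z|<\frac13\sum_k\big(|p_k|+|x-p_k|\big),$$

and in particular whenever $|z|<b+|x-\bar p|$.

Given $\mathcal F_t$, the new positions are therefore independent, and on the interior of $\Omega$ they have the densities

$$h_{i,t}(y)=a_t^{-D}\prod_{j=1}^Dg\Big(\frac{y_j-\bar p_j(t)}{a_t};\,(p_{kj}(t))_{k\le3},\,x_{ij}(t)\Big)\le Ca_t^{-D}.\tag{4.1}$$

This constant $C$ depends only on $b$ and $D$. Define

$$G(x)=\prod_jg\big(0;(x_{gj},x_{gj},x_{gj}),x_j\big).$$

The function $G$ is positive, bounded and uniformly continuous.

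**Lemma 2**

(1) There is a constant $M$ such that, for all $i$ and $t$,

$$\mathbb E\big[|x_i(t+1)|^2\mid\mathcal F_t\big]\le\tfrac12|x_i(t)|^2+\tfrac12M,\qquad\mathbb E|x_i(t)|^2\le M,\qquad\mathbb E|x_i(t+1)-\bar p(t)|^2\le Ca_t^2.\tag{4.2}$$

(2) Apply Eq. (2.1) with the same random numbers to two sets of data $(x,p,a)$ and $(x',p',a')$, with leaders in $K$ and $a,a'\in[0,2]$. The results $X,X'$ satisfy

$$\|X-X'\|_{L^2}\le\tfrac23|x-x'|+C\max_k|p_k-p_k'|+C|a-a'|(1+|x'|).\tag{4.3}$$

(3) The frozen chain has a unique stationary law $\pi_a$ with finite second moment, and that moment is at most $M$. Moreover, $\gamma(a)=\int G\,d\pi_a$ is continuous and positive on $[0,2]$, and Eq. (3.2) holds.

In particular, $\rho(a)\asymp a^{-D}$. For a slow schedule, $\max_{s<n}\delta_s\to0$. Keeping only the last $m$ terms of Eq. (3.1), with $m$ fixed but arbitrarily large, gives

$$\Lambda_sa_s^D\to\infty\qquad\text{whenever }s=s_T\to\infty,\ s\le n.\tag{4.4}$$

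### 4.2 The leaders keep up with the schedule

Under Eq. (2.2), three good samples need not improve $p_3$, because all three may replace $p_1$. We therefore use the three *shells*

$$S(u/3),\qquad S(2u/3)\setminus S(u/3),\qquad S(u)\setminus S(2u/3).\tag{4.5}$$

For $u\le u_0$, each has volume $u/3$. Samples falling in these shells, in this order, force $v_1\le u/3$, then $v_2\le2u/3$, and then $v_3\le u$. This is true whatever other samples are offered in between.

An agent may make long excursions during which it is unlikely to hit a shell. The next lemma handles them by a standard Lyapunov argument.

**Lemma 3**

Let $V_l\ge0$ be adapted to a filtration $(\mathcal G_l)$, with $\mathbb EV_0\le M$ and $\mathbb E[V_{l+1}\mid\mathcal G_l]\le V_l/2+M$. Let $E_0\supseteq E_1\supseteq\cdots$ be adapted events. Let $q_l\in(0,1/2]$ be constants with $q_l\le\frac65q_{l-1}$. Suppose that

$$\mathbb P(E_{l+1}\mid\mathcal G_l)\le1-q_l\quad\text{on }E_l\cap\{V_l\le16M\}.$$

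Then $\mathbb P(E_m)\le2\exp\big(-\frac12\sum_{l<m}q_l\big)$.

In the rest of this section, the schedule is slow up to $n$. The first step is to bring all three leaders near $x_g$ while $a_t\ge1$.

**Lemma 4**

For every $u>0$, $\ \lim_{t\to\infty}\limsup_{T\to\infty}\mathbb P\{v_3(t)>u\}=0$.

Fix $\varepsilon_0\in(0,1]$ with $(2\varepsilon_0)^D\le u_0$ and $2L\varepsilon_0\le b/2$. Call the leaders *close at time $s$* if $v_3(s)\le(\varepsilon_0a_s)^D$. Let $\mathcal E(t_0,s)$ be the event that they are close at all times from $t_0$ to $s$.

**Lemma 5**

(1) $\lim_{t_0\to\infty}\liminf_{T\to\infty}\mathbb P(\mathcal E(t_0,n))=1$.

(2) For large $T$, all $y>0$, and all $t_0<s\le n$ with $\Lambda_s\ge2\Lambda_{t_0}$,

$$\mathbb P\big(\mathcal E(t_0,s)\cap\{\Lambda_sv_3(s)>y\}\big)\le Ce^{-cy}.$$

Consequently, $\Lambda_sv_3(s)$ is tight whenever $s=s_T\to\infty$ and $s\le n$. By Eq. (4.4) and (A2), for such $s$,

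$$v_3(s)/a_s^D\to0\qquad\text{and}\qquad\max_k|p_k(s)-x_g|/a_s\to0\quad\text{in probability}.\tag{4.6}$$

The leaders thus continue to move, but their movements become negligible relative to the spread of the samples.

### 4.3 The Poisson limit

Represent the sample $x_i(s+1)$ by the point

$$\xi_{s,i}=\Big(\frac{\Lambda_s+i\rho(a_s)}{\Lambda_n},\ \Lambda_nv(x_i(s+1))\Big),\qquad s<n,\ i\le N.$$

The first coordinates increase in the order in which the samples are offered.

**Lemma 6**

On every rectangle $[0,1]\times[0,y]$, the point process $\{\xi_{s,i}\}$ converges in law to a Poisson process of unit intensity.

Proposition 1 follows by applying patience sorting to these points. Proposition 2 then reduces to calculations for $H$, with lemma 5 supplying uniform integrability. Proposition 4 requires an additional argument for the last iterations.

## 5. Numerical values and discussions

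### 5.1 Numerical values

Table II is obtained by summing the series in Eq. (3.4); no simulation is involved. When $t$ is large but small relative to $T$, the column labelled $q$ describes the window $[t,t/q]$.

Table II. Limiting probability of stagnation

| $q$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| $\Psi(q)$ | 0.0039 | 0.0474 | 0.2549 | 0.5932 |

These values do not depend on the objective, the dimension or the population size.

The convergence argument of [3] uses the window $t\le0.05T$. By corollary 1, this window contains about $5.09\ln T$ replacements. The middle of the run contains only a bounded number in probability, by proposition 1. A fraction $1-1/D$ of all replacements takes place in the last $o(T)$ iterations.

For a large population, proposition 4 shows that the output is generated in the very last iteration with limiting probability $1/\zeta(D)$. This is $6/\pi^2\approx0.61$ for $D=2$, and about $0.83$ for $D=3$.

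### 5.2 Discussions

*Shifted optima.* For $f(x)=|x-x_g|^2$ we have $v=\omega_Df^{D/2}$, where $\omega_D$ is the volume of the unit ball. In the limit of proposition 4(2), the final value is distributed as

$$\frac{4}{\phi^2T^2}\Big(\frac{Z\prod_j|x_{gj}|}{N\zeta(D)\,\omega_D}\Big)^{2/D},\qquad Z\sim\mathrm{Exp}(1).$$

The final distance is thus proportional to the geometric mean of the $|x_{gj}|$. This gives a quantitative form, under (A1), to the deterioration observed in [5, 6].

*A faster schedule.* The rate $1/T$ is caused by the linear schedule. Take instead $a_t=2\exp(-t/\ln^2T)$. The sum in Eq. (3.3) is at most $Te^{-c\ln^2T}$, so this schedule is slow up to $n=T$. Eq. (4.6) then gives

$$e^{T/\ln^2T}\,|p_1(T)-x_g|\to0\quad\text{in probability},$$

for the same multimodal objectives and the same number of evaluations. Proposition 1 gives the limit law of the output.

*The other leader rule.* Some implementations demote a replaced leader, so that the leaders are always the three best points seen. Lemmas 1–6 use Eq. (2.2) only through the ordering and monotonicity of the leader values and the shell property. They therefore remain valid. The limit $H_k(\theta)$ becomes the $k$th lowest height in $\mathcal P$ up to time $\theta$, and $\Psi(q)$ becomes $q^3$. Propositions 3 and 4 are unchanged.

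## 6. Conclusion

Under (A1) and (A2), the leaders of the original GWO obey a universal limit law. For the linear schedule in dimension $D\ge2$, the stagnation assumption is asymptotically true exactly on windows that are short relative to both the elapsed time and the remaining time. The same analysis determines the number of replacements, gives the exact rate $1/T$, and shows how a different schedule removes this barrier.

The results have two main limitations. They are asymptotic at fixed dimension, and the budget needed to approach the limit may grow very quickly with $D$. Also, apart from proposition 3, they do not cover leaders that can approach a coordinate hyperplane, where the noise in Eq. (2.1) degenerates.

## Appendix

### Proof of lemma 1

The $k$th summand has the characteristic function

$$\varphi_k(\omega)=\frac12\int_0^2\frac{\sin(\omega(wp_k-x)/3)}{\omega(wp_k-x)/3}\,dw=\frac{3}{2\omega p_k}\Big[\mathrm{Si}\Big(\frac{\omega(2p_k-x)}3\Big)+\mathrm{Si}\Big(\frac{\omega x}3\Big)\Big].\tag{A.1}$$

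Since $|\mathrm{Si}|\le2$, the product $\varphi_1\varphi_2\varphi_3$ is dominated by the integrable function $\min\{1,(6/(b|\omega|))^3\}$. For $\omega$ in a bounded interval, $e^{-\mathrm i\omega z}\varphi_1\varphi_2\varphi_3$ is uniformly Lipschitz in $(z,p,x)$. Fourier inversion gives boundedness and uniform continuity of $g$.

Each summand is a mixture of centred uniform laws, and hence is symmetric and unimodal. By Wintner's theorem, so is the sum of the independent summands. Since $\max_{0\le w\le2}|wp_k-x|=|p_k|+|x-p_k|$, the support of the sum is the closure of the stated interval. A continuous unimodal density is positive in the interior of its support. □

### Proof of lemma 2

(1) The projection is 1-Lipschitz and fixes $\bar p(t)$. The $U_k$ are independent, with mean zero and variance $1/3$. Hence

$$\mathbb E\big[|x_i(t+1)-\bar p(t)|^2\mid\mathcal F_t\big]\le\frac{a_t^2}{27}\sum_{j,k}\mathbb E\big[(W_kp_{kj}(t)-x_{ij}(t))^2\mid\mathcal F_t\big]\le\frac{a_t^2}9\big(|x_i(t)|+C\big)^2.$$

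The conditional second moment of $x_i(t+1)$ is therefore at most $(\frac23|x_i(t)|+C)^2$. This gives the first bound for a sufficiently large $M\ge\max_i|x_i(1)|^2$. The second follows by induction, and the third follows from the display.

(2) Change $x$, then $p$, then $a$. By the same variance calculation, the first change contributes at most $\frac a3|x-x'|$ in $L^2$. The other two changes are bounded pointwise by the remaining terms of Eq. (4.3).

(3) By Eq. (4.3), the frozen transition contracts the quadratic Wasserstein distance $d_2$ by the factor $2/3$. This gives $\pi_a$, including $\pi_0=\delta_{x_g}$. The first bound in Eq. (4.2) applies to the frozen chain and bounds the second moment by $M$.

Eq. (4.3) also gives $d_2(\pi_a,\pi_{a'})\le C|a-a'|$. Thus $\int G\,d\pi_a$ is continuous and positive on $[0,2]$. Integrating Eq. (4.1) against $\pi_a$ shows that, for $a>0$, the law $\pi_a$ has a continuous density in the interior of $\Omega$, with value $a^{-D}\int G\,d\pi_a$ at $x_g$.

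Finally, $\gamma(0)=G(x_g)$. Fourier inversion with $p_k=x=x_{gj}$ in Eq. (A.1) gives Eq. (3.2). □

### Proof of lemma 3

Put $\eta_{l+1}=q_l/(2M)$, $\eta_0=\eta_1$ and $Y_l=(1+\eta_lV_l)\mathbf 1_{E_l}$. Since $\mathbf 1_{\{V_l\le16M\}}\ge1-V_l/(16M)$,

$$\mathbb E[Y_{l+1}\mid\mathcal G_l]\le\mathbf 1_{E_l}\Big(1-q_l+\frac{q_lV_l}{16M}+\eta_{l+1}\Big(\frac{V_l}2+M\Big)\Big)=\mathbf 1_{E_l}\Big(1-\frac{q_l}2+\frac58\eta_{l+1}V_l\Big).$$

Now $\frac58\eta_{l+1}\le\frac34\eta_l\le(1-q_l/2)\eta_l$. Hence the right side is at most $(1-q_l/2)Y_l$. Iterate, using $\mathbb EY_0\le2$. □

### Proof of lemma 4

For fixed $t$ and large $T$, we have $a_s\in[1,2]$ for all $s\le t$. Suppose that agent 1 is at $x$ and that $|y-x|\le b/2$. Then

$$|y_j-\bar p_j|/a_s\le|x_j-\bar p_j|+b/2.$$

By lemma 1 and compactness, $h_{1,s}(y)\ge c$ for all such interior points $y$. The bound is uniform over $x$ in a bounded set and over all positions of the leaders in $K$.

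Choose $r\in(0,b/8]$ so that the ball of radius $r$ about $x_g$ is interior to $\Omega$. Decrease $u$ so that $u\le u_0$ and $S(u)$ lies in this ball. Fix an integer $m\ge4(4\sqrt M+|x_g|)/b$.

For $x\in\Omega$ with $|x|^2\le16M$, consider the open balls of radius $r/m$ centred at $x+\frac lm(x_g-x)$, for $l=1,\dots,m$. By convexity they lie in $\Omega$. Any path from $x$ through these balls, and then through the three shells (4.5), has steps of length at most $b/2$. Agent 1 therefore follows such a path with conditional probability at least some $q\in(0,1/2]$, however the leaders move. At the end of the path, $v_3\le u$.

Apply lemma 3 at the times $s_l=1+l(m+3)$, with $V_l=|x_1(s_l)|^2$ and $E_l=\{v_3(s_l)>u\}$. Its drift condition follows by iterating Eq. (4.2). We obtain $\limsup_T\mathbb P(E_l)\le2e^{-ql/2}$, and the claim follows because $v_3$ never increases. □

### Proof of lemma 5

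We first show that, for large $T$, $s<s'\le n$ and $0<u\le(\varepsilon_0a_{s'})^D$,

$$\mathbb P\big(\mathcal E(s,s'-1)\cap\{v_3(s')>u\}\big)\le C\exp\Big(-cu\sum_{r=s}^{s'-1}a_r^{-D}\Big).\tag{A.2}$$

If the leaders are close at a time $r<s'$ and $y\in S(u)$, then $|y-\bar p(r)|/a_r\le2L\varepsilon_0\le b/2$. If also $|x_1(r)|^2\le16M$, lemma 1 and compactness give $h_{1,r}(y)\ge c_0a_r^{-D}$ for a constant $c_0\in(0,1]$. Agent 1 then hits any prescribed shell with probability at least

$$q_r=c_0ua_r^{-D}/3\le1/3.$$

For large $T$, we have $q_r\le\frac65q_{r-1}$.

Let $Q=\sum_{r=s}^{s'-1}q_r$. Divide $[s,s')$ into three consecutive intervals, each with $\sum q_r\ge(Q-1)/3$. On the event in Eq. (A.2), there is a $k\le3$ such that agent 1 misses the $k$th shell throughout the $k$th interval. Apply lemma 3 to each interval, with $V_r=|x_1(r)|^2$. Take $E_r$ to be the event that, at every iteration of the interval before $r$, the leaders were close and the shell was missed. The sum of the three bounds is $6e^{-(Q-1)/6}$, which proves Eq. (A.2).

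(1) Set $s_0=t_0$. As long as it exists, let $s_{l+1}$ be the first $s\le n$ with $a_s\le a_{s_l}/2$. For large $T$, $a_{s_{l+1}}\ge a_{s_l}/4$. Define

$$A_l=\{v_3(s_l)\le(\varepsilon_0a_{s_l}/2)^D\}.$$

On $A_l$ the leaders are close throughout $[s_l,s_{l+1})$, or throughout $[s_l,n]$ if $l$ is the last index. Hence $\bigcap_lA_l\subseteq\mathcal E(t_0,n)$, and Eq. (A.2) gives

$$\mathbb P(A_l\setminus A_{l+1})\le Ce^{-c(s_{l+1}-s_l)}.$$

Some $s\in[s_l,s_{l+1})$ has $\delta_s\ge\ln2/(s_{l+1}-s_l)$. The sum of these probabilities is therefore at most $C\sum_{s<n}e^{-c/\delta_s}$, which tends to zero. Since $a_{t_0}\to2$, lemma 4 gives $\lim_{t_0}\limsup_T\mathbb P(A_0^c)=0$.

(2) If $y/\Lambda_s\ge(\varepsilon_0a_s)^D$, the event is empty. Otherwise apply Eq. (A.2) on $[t_0,s)$ with $u=y/\Lambda_s$, and use

$$\sum_{r=t_0}^{s-1}a_r^{-D}\ge c(\Lambda_s-\Lambda_{t_0})\ge c\Lambda_s/2.\qquad\square$$

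### Proof of lemma 6

We use a special case of the conditional-probability criterion for Poisson convergence [11].

*Criterion.* Suppose that points $\xi_m$ are revealed successively. For each bounded rectangle $R$, suppose that the probabilities $\mathbb P(\xi_m\in R\mid\text{past})$ have deterministic upper bounds with bounded sum and with maximum tending to zero. Suppose also that the sum of these probabilities tends in probability to a deterministic measure $\mu(R)$. Then the point process converges to a Poisson process of intensity $\mu$.

To see this, take a nonnegative step function $\psi$ of bounded support and put $r_m=\mathbb E[1-e^{-\psi(\xi_m)}\mid\text{past}]$. The product $\prod_me^{-\psi(\xi_m)}/(1-r_m)$ has mean one. The factor $\prod_m(1-r_m)^{-1}$ is bounded and tends in probability to $\exp\int(1-e^{-\psi})\,d\mu$. Thus the Laplace functionals converge to that of the Poisson process.

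Now put $w_s=a_s^{-D}/\Lambda_n$. Then $\sum_{s<n}w_s\le C$, and $\max_{s<n}w_s\to0$ by Eq. (4.4). The agents are conditionally independent, so revealing the earlier samples of an iteration does not change the law of the next one. By Eq. (4.1) and (A2), for large $T$,

$$\mathbb P\big(\Lambda_nv(x_i(s+1))\le y\mid\mathcal F_s\big)=\int_{S(y/\Lambda_n)}h_{i,s}=y\,w_s\big(G(x_i(s))+e_{s,i}\big),$$

where the errors $e_{s,i}$ are uniformly bounded. This supplies the deterministic bounds in the criterion.

Along every sequence $s=s_T\to\infty$ with $s<n$, the set $S(y/\Lambda_n)$ lies within $o(a_s)$ of $x_g$. By Eq. (4.6), so do the leaders, in probability. The uniform continuity of $g$ gives $\mathbb E|e_{s,i}|\to0$. Any fixed number of initial terms has vanishing weight, so $\sum_sw_s\mathbb E|e_{s,i}|\to0$.

It remains to replace $G(x_i(s))$ by $\gamma(a_s)$. Fix $m$, and for $s>m$ write

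$$G(x_i(s))-\gamma(a_s)=\Delta_s+R_s,\qquad\Delta_s=G(x_i(s))-\mathbb E[G(x_i(s))\mid\mathcal F_{s-m}].$$

The $\Delta_s$ are bounded and centred, and they are orthogonal at lags of at least $m$. Over any deterministic range of indices,

$$\mathbb E\Big(\sum_sw_s\Delta_s\Big)^2\le Cm\max_sw_s\to0.$$

To estimate $R_s$, start a frozen chain $x'$ with parameter $a_s$ at time $s-m$, from an independent point with law $\pi_{a_s}$. Drive it with the random numbers of agent $i$. Then $x'(s)$ has law $\pi_{a_s}$ and is independent of $\mathcal F_{s-m}$. Consequently,

$$\mathbb E|R_s|\le\mathbb E|G(x_i(s))-G(x'(s))|.$$

Along any sequence $s_T\to\infty$, the leaders at these $m$ steps tend to $x_g$ in $L^2$, and the parameters differ from $a_s$ by $o(1)$. Iterating Eq. (4.3) gives

$$\|x_i(s)-x'(s)\|_{L^2}\le C(2/3)^m+o(1).$$

Since $G$ is bounded and uniformly continuous, $\limsup_T\sum_sw_s\mathbb E|R_s|$ tends to zero as $m\to\infty$.

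The sum of the conditional probabilities for $[0,\theta]\times[0,y]$ therefore differs by a term tending to zero in probability from

$$\frac y{\Lambda_n}\sum_{s<n:\ \Lambda_s\le\theta\Lambda_n}N\rho(a_s).$$

This expression tends to $\theta y$. Other rectangles follow by taking differences, and the criterion applies. □

### Proof of proposition 1

Suppose that the initial leaders have $v>u$. Samples with $v>u$ affect neither the leaders with $v\le u$ nor the index of the leader replaced by a sample with $v\le u$.

Consider the sequence of sample values not exceeding $u$. Induction on Eq. (2.2) shows that $v_k\le u$ exactly when this sequence has a nondecreasing subsequence of length $k$. In that case, $v_k$ is the least last term of such a subsequence. This is the basic property of patience sorting [10].

Take $u=y/\Lambda_n$. The initial leaders have $v>u$ for large $T$, since they differ from $x_g$. Let $\theta_0>0$ be the least of the limiting times under consideration. On the event $H_3(\theta_0)<y$, all the values and counts in the proposition are functions of the finitely many points in $[0,1]\times[0,y]$.

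These functions are continuous at configurations with distinct coordinates and with no point on the boundary or at a limiting time. A Poisson configuration has these properties almost surely. Apply lemma 6 and the continuous mapping theorem, and then let $y\to\infty$. Finally, $H_1(1)$ is exponential with mean one. □

### Proof of proposition 2

Let $\lambda_m$ be the length of the longest increasing subsequence of a uniform permutation of $m$ elements, with $\lambda_0=0$. Conditioning on the number of Poisson points gives

$$\mathbb P\{H_k(1)>y\}=e^{-y}\sum_{m\ge0}\frac{y^m}{m!}\,\mathbb P\{\lambda_m<k\}.\tag{A.3}$$

Here $\mathbb P\{\lambda_m<2\}=1/m!$. The classical count of permutations with no increasing subsequence of length three gives $\mathbb P\{\lambda_m<3\}=\mathrm{Cat}_m/m!$. By scaling, $\theta H(\theta)$ has the law of $H(1)$.

(1) Let $q>0$. No particle jumps during $(q,1]$ exactly when $\mathcal P$ has no point in $(q,1]\times(0,H_3(q))$. With $\tau=1/q-1$, the probability of this event is

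$$\mathbb Ee^{-\tau H_3(1)}=1-\tau\sum_{m\ge0}\frac{\mathrm{Cat}_m}{m!}(1+\tau)^{-m-1}=\Psi(q).$$

Proposition 1 gives the result. The case $q=0$ follows by comparison with shorter windows, since $\Psi(q)\to0$ as $q\to0$.

(2) Let $Y_B$ be the number of jumps of $H_k$ during $(1,e^B]$, for a positive integer $B$. The jump rate is $H_k-H_{k-1}$, where $H_0=0$. By scaling and Eq. (A.3),

$$\mathbb EY_1=\mathbb EH_k(1)-\mathbb EH_{k-1}(1)=\kappa_k.$$

The map $(\theta,y)\mapsto(\theta/e,ey)$ preserves area, and its iterates eventually move each compact subset of the open quadrant off itself. Its action on $\mathcal P$ is therefore mixing. The ergodic theorem gives $Y_B/B\to\kappa_k$ in $L^1$.

Fix $B$ and $t_0$, and put $m=\lfloor B^{-1}\ln\Lambda_n\rfloor$. For $l\le m$, let $\tau_l$ be the first time with $\Lambda_{\tau_l}\ge e^{Bl}$, and set $\tau_{m+1}=n$. Let $X_l$ count the replacements of $p_k$ between $\tau_l$ and $\tau_{l+1}$.

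Each of these replacements requires a sample in $S(v_3(\tau_l))$. On $\mathcal E(t_0,\tau_l)$, Eq. (4.1) bounds the conditional probabilities of such samples by $\mathcal F_{\tau_l}$-measurable numbers with sum at most

$$\mu_l=C_B\Lambda_{\tau_l}v_3(\tau_l).$$

Hence $\mathbb E[X_l^2\mid\mathcal F_{\tau_l}]\le\mu_l+\mu_l^2$ on this event. By lemma 5(2), there is a fixed $l_0$ such that

$$\mathbb E\big[X_l^2\mathbf 1_{\mathcal E(t_0,n)}\big]\le C_B'\qquad(l_0\le l\le m).$$

For any $l=l_T\to\infty$ with $l<m$, Eq. (4.4) gives $\Lambda_{\tau_l}/\Lambda_{\tau_{l+1}}\to e^{-B}$. Proposition 1, applied with $\tau_{l+1}$ in place of $n$, gives $X_l\Rightarrow Y_B$. By the second-moment bound,

$$\limsup_T\mathbb E\big[|X_l-\kappa_kB|\,\mathbf 1_{\mathcal E(t_0,n)}\big]\le\mathbb E|Y_B-\kappa_kB|.$$

Any fixed number of initial blocks contains boundedly many samples, because $\Lambda_t\ge c(t-1)$. The last, incomplete block contributes a bounded expectation on $\mathcal E(t_0,n)$. Averaging over the blocks yields

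$$\limsup_T\mathbb E\Big[\Big|\frac{J_k(n)}{\ln\Lambda_n}-\kappa_k\Big|\mathbf 1_{\mathcal E(t_0,n)}\Big]\le\mathbb E\Big|\frac{Y_B}B-\kappa_k\Big|.$$

Let $B\to\infty$, and then let $t_0\to\infty$ using lemma 5(1). □

### Proof of corollary 1

For the linear schedule,

$$\Lambda_s=N\sum_{\ell=T-s+1}^{T-1}\gamma\Big(\frac{2\ell}T\Big)\Big(\frac T{2\ell}\Big)^D.\tag{A.4}$$

Thus $\Lambda_s\asymp s$ for $2\le s\le T/2$, and $\Lambda_s\asymp T^D(T-s)^{1-D}$ for $T/2\le s<T$. It follows that

$$\ln(\Lambda_n/\Lambda_t)\asymp\sum_{s=t}^{n-1}\frac1{\min\{s,T-s\}}.$$

This tends to zero exactly when $n-t=o(\min\{t,T-t\})$. Since $\Psi(q)=1$ only for $q=1$, proposition 2(1), applied along subsequences, gives the equivalence. For $t\to\infty$ with $t=o(T)$, we have $\Lambda_t\sim N\rho(2)t$, which gives the statement about $[t,2t]$.

For part (2), first note that $\ln\Lambda_{\lfloor\sigma T\rfloor}\sim\ln T$. Next take $n=T-\lceil\sqrt{\ln T}\rceil$. Then $\ln\Lambda_n\sim D\ln T$, while $J_k(T)-J_k(n)\le N(T-n)=o(\ln T)$. Apply proposition 2(2) in both cases. □

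### Proof of proposition 3

Put $\eta=r/T$ and fix $j\in\{1,2\}$. For large $T$, we have $\eta\le|z_j|/2$, and $[z_j-\eta,z_j+\eta]$ is interior to the $j$th side of $\Omega$. The projection can therefore be ignored.

Condition on $\mathcal F_t$. Write $x$ and $p_k$ for the $j$th coordinates of an agent and of the leaders, and put $m=\max\{|x|,|p_1|,|p_2|,|p_3|\}$. The new coordinate has absolute value at most $7m$. It can be within $\eta$ of $z_j$ only if $m\ge|z_j|/14$, so assume this.

Choose $k$ with $\max\{|x|,|p_k|\}=m$, and let $R=|W_kp_k-x|$. Then

$$\mathbb P\{R\le w\}\le4w/m\qquad(w>0).$$

If $|p_k|\ge m/4$, this follows from the density of $W_kp_k$. Otherwise $|x|=m$ and $R\ge m/2$. Consequently $\mathbb ER^{-3/4}\le4(4/m)^{3/4}$.

Given all the random numbers except $U_k$, the new coordinate is uniform on an interval of length $2a_tR/3$. Its probability of being within $\eta$ of $z_j$ is at most

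$$\min\Big\{1,\frac{3\eta}{a_tR}\Big\}\le\Big(\frac{3\eta}{a_tR}\Big)^{3/4}.$$

For $t=T-\ell$ we have $a_t=2\ell/T$, and averaging over $R$ gives the bound $4\big(84r/(\ell|z_j|)\big)^{3/4}$.

The two coordinates are conditionally independent. Multiply their bounds and sum over the agents and over $\ell\ge1$. This proves the proposition with $C_*=16\cdot84^{3/2}\zeta(3/2)$. □

### Proof of proposition 4

The formula for $\Lambda_T$ follows from Eq. (A.4) by dominated convergence. By Eq. (4.1), for large $T$, the expected number of samples with $\Lambda_Tv\le y$ generated before iteration $T-\ell_0$ is at most

$$Cy\sum_{\ell>\ell_0}\ell^{-D},\tag{A.5}$$

with $C$ independent of $N$.

(1) Let $r_T\to\infty$ with $r_T\le\sqrt T$, and take $n=T-\lceil r_T\rceil$. Since $v_1(T)\le v_3(n)$, Eq. (4.6) shows that $T^Dv_1(T)/r_T^D\to0$ in probability. As $r_T$ may grow arbitrarily slowly, $T^Dv_1(T)$ is tight. By (A2), so is $T|p_1(T)-x_g|$.

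For large $T$, the probability $\mathbb P\{\ell_T>\ell_0\}$ is at most $\mathbb P\{\Lambda_Tv_1(T)>y\}$ plus the quantity (A.5). Choosing first $y$ and then $\ell_0$ large proves that $\ell_T$ is tight.

(2) Fix $\varepsilon\in(0,\varepsilon_0]$, and put

$$F_\ell=\{v_3(T-\ell)\le(\varepsilon\ell/T)^D\}.$$

For each $N$, Eq. (4.6) implies $\lim_{\ell\to\infty}\liminf_T\mathbb P(F_\ell)=1$. Also, by lemma 4 and the last bound in Eq. (4.2), all agents at time $T-\ell$ tend to $x_g$ in probability when $N$ and $\ell$ are fixed.

On $F_{2\ell}$, the leaders are close throughout $[T-2\ell,T-\ell)$, where $2\ell/T<a_t\le4\ell/T$. Consider the shells (4.5) with $u=(\varepsilon\ell/T)^D$. During these iterations, any agent within distance 1 of $x_g$ hits a prescribed shell with conditional probability at least $c\varepsilon^D$. By lemma 1, this constant $c$ is independent of $N$ and $\ell$. Dividing the $N\ell$ samples into three consecutive groups gives

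$$\limsup_T\mathbb P(F_{2\ell}\setminus F_\ell)\le3\exp\big(-c\varepsilon^D\lfloor N\ell/3\rfloor\big).$$

Sum this estimate over $\ell,2\ell,\dots,2^m\ell$, and let $m\to\infty$ and then $N\to\infty$. For every fixed $\ell\ge1$ and $\varepsilon$, we obtain

$$\lim_{N\to\infty}\liminf_{T\to\infty}\mathbb P(F_\ell)=1.$$

It suffices to prove the proposition along sequences $N\to\infty$ with $T=T_N$ growing sufficiently fast. By a diagonal choice, we may then assume that for every fixed $\ell$, in probability,

$$T\max_k|p_k(T-\ell)-x_g|\to0,\qquad\max_i|x_i(T-\ell)-x_g|\to0.$$

The set $S(y/\Lambda_T)$ lies within $O(N^{-1/D}/T)$ of $x_g$. Hence Eq. (4.1) and $G(x_g)=\gamma(0)$ give

$$\sum_{i=1}^N\mathbb P\big(\Lambda_Tv(x_i(T-\ell+1))\le y\mid\mathcal F_{T-\ell}\big)\to\frac{y}{\zeta(D)\,\ell^D}$$

in probability, and each term is at most $Cy/N$.

By the criterion in the proof of lemma 6, the rescaled values from the iterations $T-1,\dots,T-\ell_0$ converge to independent Poisson processes on $[0,\infty)$ with rates $\ell^{-D}/\zeta(D)$. By (A.5), the earlier iterations are negligible as $\ell_0\to\infty$.

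These rates sum to one. The least point of the limiting processes is therefore exponential with mean one, and independently it belongs to the $\ell$th process with probability $\ell^{-D}/\zeta(D)$. Since $p_1(T)$ is the best point of the whole run, the result follows. □

## Reference

[1] S. Mirjalili, S. M. Mirjalili, A. Lewis, Grey wolf optimizer, Advances in Engineering Software, 69 (2014) 46–61.

[2] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part I, preprint, 2022 (summarized in section 2 of [3]).

[3] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part II: global convergence analysis, arXiv preprint, 2022.

[4] M. R. Bonyadi, Z. Michalewicz, Stability analysis of the particle swarm optimization without stagnation assumption, IEEE Transactions on Evolutionary Computation, 20.5 (2016) 814–819.

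[5] P. Niu, S. Niu, N. Liu, L. Chang, The defect of the Grey Wolf optimization algorithm and its verification method, Knowledge-Based Systems, 171 (2019) 37–43.

[6] J. Kůdela, The evolutionary computation methods no one should use, arXiv:2301.01984, 2023.

[7] A. Zhigljavsky, A. Žilinskas, Stochastic Global Optimization, Springer, 2008.

[8] J. M. Hammersley, A few seedlings of research, Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, 1972, pp. 345–394.

[9] D. Aldous, P. Diaconis, Hammersley's interacting particle process and longest increasing subsequences, Probability Theory and Related Fields, 103 (1995) 199–213.

[10] D. Aldous, P. Diaconis, Longest increasing subsequences: from patience sorting to the Baik–Deift–Johansson theorem, Bulletin of the American Mathematical Society, 36 (1999) 413–432.

[11] R. Durrett, S. I. Resnick, Functional limit theorems for dependent variables, Annals of Probability, 6 (1978) 829–846.
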